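# An Error Floor for Learning Rate Transfer in Dense Associative Memories

Claude

*Autonomous unpublished manuscript*

## Abstract

Holtzman, Krotov and Hanin proposed a learning rate scaling for Dense Associative Memories (DenseAMs) whose dimension $N$, width and number of patterns grow proportionally. We determine a limit on what this scaling can achieve. We consider one-step $\mathrm{ReLU}^p$ denoisers with $p\ge2$, $\tanh$ inputs, isotropic Gaussian patterns and a fixed noise level. With high probability, every linearly stable point of SGD at effective learning rate $\eta\le1$ has error per coordinate at least a constant times $\eta^{(p+1)/(p-1)}$, however large the model is. When the width is at least the number of patterns, the best error is of order $1/N$. A stable point with this error therefore requires $\eta=O(N^{-(p-1)/(p+1)})$. We also prove that every network with small error $\mathcal E$ has Gauss–Newton sharpness at least of order $\mathcal E^{-(p-1)/(p+1)}$. Networks built from block designs attain this bound up to a constant, at the optimal error and, for suitable widths, at intermediate errors.

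## 1 Introduction

Hyperparameter transfer aims to tune a learning rate on a small model and reuse it on a large one. The $\mu$P approach [2] does this by keeping the first few training steps consistent across scale. Whether the same learning rate can also reach the best solutions of the large model is a separate question.

This question is natural for DenseAMs [3], which use steep activations to retrieve stored patterns accurately. Holtzman, Krotov and Hanin [1] study the tied-weight update

$$f=s_2W^\top\phi(s_1Wg+b)+c,\qquad W\in\mathbb R^{K\times N},\tag{1.1}$$

trained to recover $P$ patterns from noisy inputs $g$. For $\phi=\mathrm{ReLU}^p$ and $N\asymp K\asymp P$, they prescribe centering the hidden layer and using SGD with

$$s_1=N^{-1/2},\qquad s_2=K^{-1/2},\qquad \eta_W=\eta_0K.\tag{1.2}$$

They derive these scales from a one-step computation with linear activations. Their experiments show transfer of $\eta_0$ over a fixed number of epochs, and frequent instability of SGD at large $p$.

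Our approach uses the link between step size and curvature at stable minima [6, 7]. Consistency of curvature across widths has been proposed as a mechanism for transfer [4], and transfer at growing training horizons has been analyzed in random feature models [5]. Liang et al. [8] study stable minima of untied, scalar-output ReLU networks in high dimension. The closest work is that of Wu, Marion, Biau and Boyer [9]. They show that large learning rates prevent memorization in denoising, for one-dimensional data, small noise and ReLU networks with fixed inner weights. These results do not cover tied weights, steep activations, or a dimension that grows with the data. The obstruction we find is caused by steepness and is present at any fixed noise level.

Write $\gamma=(p-1)/(p+1)$. For $p\ge2$, $\tanh$ inputs and isotropic Gaussian patterns in the proportional regime, we prove the following.

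- **An error floor.** Every stable point at effective learning rate $\eta$ has error $\gtrsim\min\{1,\eta\}^{1/\gamma}$. Every network with small error $\mathcal E$ has Gauss–Newton sharpness $\gtrsim\mathcal E^{-\gamma}$. Both bounds allow arbitrary weights and biases, with or without centering (Theorem 1).
- **Matching networks.** For $K\ge P$, the optimal error is of order $1/N$, and the sharpness bound is attained there. For suitable widths it is also attained at errors of order $N^{-1/2},N^{-1/3},\dots$ (Theorem 2).
- **Other optimizers.** Without hidden biases, weight updates of order one force an error of order one. This applies to every optimizer, including Adam (Theorem 3).

**Organization of the article.** Section 2 states the results. Section 3 explains the exponent and reduces the floor to one inequality. The appendices contain the remaining proofs.

## 2 Limits of the Prescription for Shallow DenseAMs

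### 2.1 Setting

Fix a real $p\ge2$, a noise level $\sigma>0$ and $R\ge1$. Assume $N/R\le K,P\le RN$ with $N$ large. Constants, including those in $\lesssim$ and $\asymp$, depend only on $p,\sigma,R$.

The patterns $x^1,\dots,x^P$ are independent $\mathcal N(0,I_N)$ vectors. The input is $g=\tanh(x^\mu+\sigma\varepsilon)$, where $\mu$ is uniform and $\varepsilon\sim\mathcal N(0,I_N)$. We write $\mathbb E_\varepsilon$ for the noise average, $\langle\cdot\rangle$ for the average over $\mu$, and $\mathbb E$ for both.

Let $\phi(z)=z_+^p$, absorbing any normalizing constant into $s_2$. Put $U=\tau W$ with $\tau^{p+1}=s_2s_1^p$, and rescale $b$ by $\tau/s_1$. Then (1.1) becomes

$$f=U^\top\phi(Ug+b)+c,\qquad \mathcal E=\frac1N\mathbb E\|f-x^\mu\|^2,\qquad \mathcal L=\frac N2\mathcal E.$$

Here $\mathcal E$ is the error per coordinate and $\mathcal L$ is the expected training loss. SGD on $W$ is SGD on $U$ with the *effective learning rate* $\eta=\tau^2\eta_W$. Under (1.2),

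$$\eta=(K/N)^{p/(p+1)}\eta_0\asymp\eta_0 .$$

Every other choice of $s_1,s_2,\eta_W$ corresponds to some value of $\eta$, so the results below cover it too.

Let $\Pi=I-\mathbf 1\mathbf 1^\top/K$. The *centered* model of [1] restricts the parameters $\theta=(U,b,c)$ to the subspace $\Pi U=U$, $\Pi b=b$. In that model all derivatives are taken within the subspace.

Let $\dot f_V$ denote the derivative of $f$ in the direction $V$. The *Gauss–Newton sharpness* is

$$\Lambda(\theta)=\sup\{\mathbb E\|\dot f_V\|^2:\ V\text{ is a weight direction},\ \|V\|_F=1\}.$$

The loss is $C^2$. For $p=2$, this holds because a pre-activation has no atom at zero unless its weights and bias vanish, and the unit's output is then of third order.

We call $\theta$ *$\eta$-stable* if

$$\nabla\mathcal L=0,\qquad \nabla^2\mathcal L\succeq0,\qquad \nabla^2\mathcal L[V,V]\le\tfrac2\eta\|V\|_F^2\ \text{ for all weight directions }V.$$

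These conditions are necessary for the mean of the linearized SGD iterates to stay bounded near a critical point. This is so for any batch size and any positive bias learning rates.

### 2.2 The Error Floor

**Theorem 1.** *There is a constant $\epsilon_0>0$ such that the following holds with probability tending to one. For every $\theta$ with $\mathcal E(\theta)\le\epsilon_0$, in either the centered or the uncentered model:*

*(a) $\mathcal E\gtrsim1/N$;*

*(b) $\Lambda\gtrsim\mathcal E^{-\gamma}$;*

*(c) if $\theta$ is $\eta$-stable, then $\eta\lesssim\mathcal E^{\gamma}$.*

*In particular, every $\eta$-stable point has $\mathcal E\gtrsim\min\{1,\eta\}^{(p+1)/(p-1)}$.*

The floor does not depend on $N$, so it is consistent with the collapse of training curves observed in [1]. It shows that a transferred learning rate cannot turn increasing scale into vanishing error at a stable point.

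| Activation | Error of stable points, $\eta_0\le1$ | $\eta_W$ at a stable point with error $O(1/N)$ |
|---|---|---|
| $\mathrm{ReLU}^2$ | $\gtrsim\eta_0^3$ | $O(K^{2/3})$ |
| $\mathrm{ReLU}^3$ | $\gtrsim\eta_0^2$ | $O(K^{1/2})$ |
| $\mathrm{ReLU}^p$ | $\gtrsim\eta_0^{(p+1)/(p-1)}$ | $O(K^{2/(p+1)})$ |

**Table 1.** Consequences of Theorem 1 with $s_1,s_2$ as in (1.2). The prescription of [1] is $\eta_W\asymp K$.

### 2.3 Networks That Attain the Bound

A *symmetric design* of density $q=r/K$ is a matrix $B\in\{0,1\}^{K\times K}$ with $r\ge1$ ones in every row and column, in which all pairs of distinct columns have the same inner product.

**Theorem 2.** *Suppose $K\ge P$ and there is a symmetric design of size $K$ and density $q\le1/\log N$. With probability at least $0.99$, there is a centered network with $b=0$ such that*

$$\mathcal E\lesssim q,\qquad \Lambda\lesssim q^{-\gamma}.$$

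The identity matrix is a design for every $K$. It gives the centered form of the memory in [3], with one hidden unit per pattern. Together with Theorem 1(a), this shows that the optimal error is of order $1/N$ when $K\ge P$. By Theorem 1(c), every global minimizer is then unstable unless $\eta\lesssim N^{-\gamma}$.

For a prime power $Q$, the points and hyperplanes of $n$-dimensional projective space over $\mathbb F_Q$ give a design with $K=1+Q+\dots+Q^n$ and $q\asymp1/Q$ [13]. At these widths, Theorem 1(b) is sharp at error $1/Q$ whenever $Q\ge\log N$. Fixing $n$ gives errors of order $N^{-1/n}$. Distributed hidden codes have also been used in DenseAMs to increase capacity [10]. Here they reduce curvature.

We do not claim that these networks are critical points. They show that part (b) of Theorem 1 is optimal. Whether part (c) is attained remains open.

### 2.4 Other Optimizers

**Theorem 3.** *With probability tending to one, every network with $b=0$ satisfies $\|U\|_F^2/K\lesssim\mathcal E^{1/(p+1)}$. Consequently, if two such networks satisfy $\|U-U'\|_F\ge\delta\sqrt K$, then one of them has error $\gtrsim\delta^{2p+2}$.*

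Under (1.2), $\|U-U'\|_F/\sqrt K$ is comparable to the root mean square change in the entries of $W$, or of $\Pi W$ in the centered model. Thus, without hidden biases, no optimizer can keep updates of order one while the error tends to zero.

## 3 Deriving the Error Floor

### 3.1 Origin of the Exponent

The following calculation is heuristic and is not used in the proofs. Suppose each unit responds to a fraction $q$ of the patterns with pre-activation $t$. Its squared weight norm is then about $qt^2$, and reproducing the patterns requires $qt^{p+1}\asymp1$. The noise reaching the output contributes an error of about $q\cdot t^{2p-2}(qt^2)^2\asymp q$. The curvature is about $qt^{2p}\asymp q^{-\gamma}$. Low error therefore requires sparse activity, which a steep activation converts into large curvature.

### 3.2 Reduction to a Gradient Inequality

Let $\bar x=\langle x^\mu\rangle$ and $\tilde x^\mu=x^\mu-\bar x$. Let $G\in\mathbb R^{K\times N}$ be the unconstrained gradient of $\mathbb E[f\cdot\tilde x^\mu]$ with respect to $U$. Appendix C proves the following, together with Theorem 1(a).

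**Proposition 4.** *With probability tending to one, every $\theta$ with $\mathcal E\le\epsilon_0$ satisfies $\|\Pi G\|_F^2\gtrsim N\mathcal E^{-\gamma}$.*

At nonzero loss, the Hessian contains a residual term of either sign. The next lemma avoids estimating it by differentiating Euler's identity, a standard device for homogeneous networks.

**Lemma 5.** *If $\nabla\mathcal L=0$ and $\nabla^2\mathcal L\succeq0$, then every direction $V$ satisfies*

$$\big(\mathbb E[\dot f_V\cdot\tilde x^\mu]\big)^2\le\nabla^2\mathcal L[V,V]\;\mathbb E\|\tilde x^\mu\|^2.$$

*Proof.* The vector field $\Theta=\big(\frac U{p+1},\frac b{p+1},c-\bar x\big)$ is tangent to both models, and $\dot f_\Theta=f-\bar x$. Hence, for all $\theta$,

$$\nabla\mathcal L\cdot\Theta=\mathbb E[(f-x^\mu)\cdot(f-\bar x)].$$

At the critical point, $\mathbb E[(f-x^\mu)\cdot\dot f_V]=0$ for every $V$. Differentiating the identity there gives

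$$\nabla^2\mathcal L[V,\Theta]=\mathbb E[\dot f_V\cdot\tilde x^\mu].$$

Taking $V=\Theta$ gives $\nabla^2\mathcal L[\Theta,\Theta]=\mathbb E[(f-\bar x)\cdot\tilde x^\mu]=\mathbb E\|f-\bar x\|^2$. By Cauchy–Schwarz this is at most $\mathbb E\|\tilde x^\mu\|^2$. Now apply Cauchy–Schwarz to the form $\nabla^2\mathcal L$. ∎

*Proof of Theorem 1(b), (c).* Take $V=\Pi G$, which is allowed in both models. Then $\mathbb E[\dot f_V\cdot\tilde x^\mu]=\|V\|_F^2$. Also $\mathbb E\|\tilde x^\mu\|^2\le2N$, by (D2) below. Cauchy–Schwarz gives $\|V\|_F^2\le2N\Lambda$. At an $\eta$-stable point, Lemma 5 gives $\|V\|_F^2\le4N/\eta$. Proposition 4 completes the proof. ∎

## Conclusion

For steep rectified DenseAMs, a fixed effective learning rate imposes an error floor on stable points, although the model can represent solutions with error of order $1/N$. Extending the prescription of [1] to such solutions requires a learning rate that decays polynomially with scale.

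Theorem 1(c) does not describe nonconvergent trajectories. At a fixed error as $N\to\infty$, our construction matches Theorem 1(b) only up to a factor $(\log N)^\gamma$, and only for suitable widths. Softmax activations, the range $1\le p<2$, and Adam with hidden biases remain open.

## A Properties of the patterns

Let $m^\mu=\mathbb E_\varepsilon g$ and $\bar m=\langle m^\mu\rangle$. Let $X$ and $M$ have rows $x^\mu$ and $m^\mu$, and put $n_0=\max(N,P)$. The entries of $M$ are independent, symmetric and bounded.

**Lemma 6.** *With probability tending to one:*

*(D1) Every submatrix of $X$ or $M$ with at most $n\le n_0$ rows and at most $n$ columns has norm $\lesssim\sqrt{n\log(en_0/n)}$. In particular $\|X\|,\|M\|\lesssim\sqrt N$, and the mean of $x^\mu$ or $m^\mu$ over any set of at least $P/2$ patterns has norm $\lesssim1$.*

*(D2) All row and column sums of $(e^{4|x_i^\mu|})$ are $\lesssim N$, and $N/2\le\|x^\mu\|^2\le2N$ for all $\mu$. Each column of $X$ has at least $P/2$ entries in $[-1,1]$, and $\|\bar m\|_\infty\le N^{-1/4}$.*

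*(D3) For a constant $\delta_0\in(0,1)$, whenever $y,y'\in\mathbb R^P$ vanish outside a common set of at most $\delta_0P$ patterns,*

$$\Big\|\sum_\mu(y_\mu\tilde x^\mu+y'_\mu m^\mu)\Big\|^2\gtrsim N(\|y\|^2+\|y'\|^2).$$

*Proof.* Each submatrix in (D1) has norm $\lesssim\sqrt n+t$ with probability $1-2e^{-t^2}$ [12, Theorem 4.4.5]. Take $t^2=4n\log(en_0/n)$ and use a union bound.

The first claim of (D2) follows from Markov's inequality for fourth central moments and a union bound. The others follow from Chernoff bounds.

For (D3), fix $n=\lfloor\delta_0P\rfloor$ patterns. The $N\times2n$ matrix with rows $(x_i^\mu,m_i^\mu)_\mu$ has independent subgaussian rows with covariance $I_n\otimes\Sigma$. The $2\times2$ matrix $\Sigma$ is nonsingular, because $m_i^\mu$ is bounded and nonzero while $x_i^\mu$ is unbounded. The smallest singular value is therefore $\gtrsim\sqrt N-C(\sqrt n+t)$ with probability $1-2e^{-t^2}$ [12, Theorem 4.6.1]. A union bound proves the claim with $x^\mu$ in place of $\tilde x^\mu$, for small $\delta_0$. Passing to $\tilde x^\mu$ changes the sum by at most $\|\bar x\|\sqrt{\delta_0P}\|y\|$, which is absorbed by decreasing $\delta_0$. ∎

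Appendices B, C and E are deterministic on this event.

## B Estimates for hidden units

Let $u_k$ be row $k$ of $U$, and let $z=u_k\cdot g+b_k$. Units with $u_k=0$ do not contribute to $f$, and we omit them from sums over $k$. For each pair $(k,\mu)$, suppressing the indices, define

$$\omega=\|u_k\|,\qquad s^2=\sum_ie^{-2|x_i^\mu|}u_{ki}^2,\qquad a=u_k\cdot m^\mu,\qquad h=u_k\cdot\tilde x^\mu,$$

$$\bar z=a+b_k,\qquad \bar\phi=\mathbb E_\varepsilon\phi(z),\qquad \psi=\mathbb E_\varepsilon\phi'(z),\qquad \nu_k=\langle\psi^2s^4\rangle,$$

$$w=\frac{|a|+|h|}s+\frac{\omega^2}{s^2},\qquad H=sw.$$

The weights in $s$ account for the saturation of $\tanh$. Note that $s\le\omega$, $w\ge1$ and $H\ge|a|+|h|+\omega$.

### B.1 A unit can single out few patterns

**Lemma 7.** *For every $k$, $\langle w^2\rangle\lesssim1$. Hence $\langle H^2\rangle\lesssim\omega^2$ and $\langle\psi s^2w\rangle\lesssim\sqrt{\nu_k}$.*

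*Proof.* Write $u=u_k$. Jensen's inequality gives $\omega^4/s^4\le\sum_i(u_i/\omega)^2e^{4|x_i^\mu|}$, so $\langle\omega^4/s^4\rangle\lesssim1$ by (D2). Since $|u\cdot\bar x|\lesssim\omega$, it remains to prove $\sum_\mu(\Xi u)_\mu^2/s_\mu^2\lesssim N$ for $\Xi=X,M$. This follows, on taking $t_\mu=(\Xi u)_\mu/s_\mu^2$, from

$$|t^\top\Xi u|\lesssim\sqrt{NZ},\qquad Z=\sum_{\mu,i}t_\mu^2u_i^2e^{-2|x_i^\mu|}.\tag{B.1}$$

Order the coordinates of $t$ and of $u$ by decreasing absolute value. For $n=1,2,4,\dots$, let $t^{(n)}$ and $u^{(n)}$ keep the coordinates with rank in $[n,2n)$.

By Jensen's inequality and (D2), any $n$ entries in one row or column of $(e^{-2|x_i^\mu|})$ have sum $\gtrsim n\sqrt{n/N}$. Restricting $Z$ to the $n$ largest coordinates of $t$, and then to those of $u$, gives

$$\|t^{(n)}\|\|u\|+\|t\|\|u^{(n)}\|\lesssim(N/n)^{1/4}\sqrt Z.$$

Now expand

$$t^\top\Xi u=\sum_n t^{(n)\top}\Xi\sum_{j\le n}u^{(j)}+\sum_n\sum_{j<n}t^{(j)\top}\Xi u^{(n)}.$$

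For each $n$, both terms involve fewer than $2n$ rows and columns. By (D1), the total is

$$\lesssim\sqrt Z\sum_n(N/n)^{1/4}\sqrt{n\log(en_0/n)}\lesssim\sqrt{NZ}.\qquad∎$$

### B.2 Noise from different units cannot cancel

**Lemma 8.** *$\sum_k\nu_k\lesssim N\mathcal E$. Hence $\sum_k\sqrt{\nu_k}\lesssim N\sqrt{\mathcal E}$.*

*Proof.* We use the Cramér–Rao argument. Fix $\mu$, and put $y_i=x_i^\mu+\sigma\varepsilon_i$ and

$$S_i=\sigma^{-1}\varepsilon_i\cosh^2y_i-\sinh2y_i.$$

Gaussian integration by parts gives $\mathbb E_\varepsilon\partial_{g_i}F=\mathbb E_\varepsilon[FS_i]$ for $F\in C^1([-1,1]^N)$. The $S_i$ are independent and centered, with $\mathbb E_\varepsilon S_i^2\lesssim e^{4|x_i^\mu|}$.

Since the weights are tied, the mean Jacobian of $f$ is the symmetric matrix $A=\sum_k\psi_ku_ku_k^\top$. Let $D=\operatorname{diag}(e^{-|x_i^\mu|})$. Bessel's inequality, symmetry and the AM–GM inequality give

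$$\mathbb E_\varepsilon\|f-x^\mu\|^2\gtrsim\sum_{i,j}e^{-4|x_i^\mu|}A_{ij}^2\ge\|DAD\|_F^2=\sum_{k,l}\psi_k\psi_l(Du_k\cdot Du_l)^2\ge\sum_k\psi_k^2s_k^4.$$

Average over $\mu$. ∎

### B.3 Moments

**Lemma 9.** *We have $\|z-\bar z\|_{L^j}\lesssim_js$ and $\psi\ge p\bar z_+^{p-1}$. Moreover,*

$$\bar\phi\lesssim\psi(\bar z_++s)+(\psi s^2)^{p/(p+1)},\tag{B.2}$$

$$s\,\big\|\mathbb E_\varepsilon[\phi'(z)(g-m^\mu)]\big\|\lesssim(\psi s^2)^{p/(p+1)}.\tag{B.3}$$

*Proof.* The bound $|\tanh y\mp1|\le2e^{\mp2y}$ gives $\|g_i-m_i^\mu\|_{L^j}\lesssim_je^{-2|x_i^\mu|}$. The first claim follows from the Marcinkiewicz–Zygmund inequality. The second is Jensen's inequality, as $p\ge2$. Together they give $\|\phi'(z)\|_{L^2}\lesssim\psi+s^{p-1}$.

For any $Y$ with $\|Y\|_{L^{2p+2}}\lesssim1$, Hölder's inequality now gives

$$\mathbb E_\varepsilon[\phi'(z)|Y|]\lesssim\psi^{p/(p+1)}(\psi+s^{p-1})^{1/(p+1)}.$$

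Taking $Y=(z-\bar z)/s$ and using $p\phi(z)=z\phi'(z)$ proves (B.2). Taking $Y=v\cdot(g-m^\mu)$ for a unit vector $v$ proves (B.3) when $\psi\le s^{p-1}$.

When $\psi>s^{p-1}$, this $Y$ is centered, so

$$|\mathbb E_\varepsilon[\phi'(z)Y]|\lesssim\|\phi'(z)-\phi'(\bar z)\|_{L^2}\lesssim s(\bar z_++s)^{p-2}\lesssim\psi\,(s^{p-1}/\psi)^{1/(p-1)}.$$

Replacing the last exponent by $1/(p+1)$ increases the right side and gives (B.3). ∎

### B.4 Rarely active units

Let $\pi=\mathbb P_\varepsilon(z>s)$ and $\bar\phi^>=\mathbb E_\varepsilon[\phi(z)\mathbf 1_{z>2s}]$.

**Lemma 10.** *$\sum_k\langle\mathbf 1\{\pi\le\frac12w^{-1/2}\}\,\bar\phi H\rangle\lesssim N\sqrt{\mathcal E}$.*

*Proof.* We have $\bar\phi\le s\psi+\bar\phi^>$, and Lemmas 7 and 8 handle the first term.

For the second, fix $\mu$ and an integer $j\ge0$. Let $I_{\mu j}$ be the set of units with $\pi\le\frac12w^{-1/2}$, $2^j\le w<2^{j+1}$ and $\bar\phi^>>0$. For $k\in I_{\mu j}$ define

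$$Y_k=\big\lfloor2\pi\,\phi(z)\mathbf 1_{z>2s}/\bar\phi^>\big\rfloor.$$

Then $\pi\le\mathbb E_\varepsilon Y_k\le2\pi\le2^{-j/2}$. A nonnegative integer variable with mean $t\le1$ has entropy at most $(1+t)\log(1+t)-t\log t\lesssim\sqrt t$. So the vector $Y=(Y_k)$ has entropy $\lesssim|I_{\mu j}|2^{-j/4}$.

Talagrand's inequality [11] states that a law at relative entropy $t$ from the standard Gaussian can be coupled to it with mean squared distance at most $2t$. Apply it to the law of $\varepsilon$ given each value of $Y$. This produces a standard Gaussian $\varepsilon'$, independent of $Y$, with

$$\mathbb E_{\varepsilon,\varepsilon'}\|\varepsilon-\varepsilon'\|^2\lesssim|I_{\mu j}|2^{-j/4}.$$

Let $g',z',f'$ be the quantities computed from $\varepsilon'$. Because the weights are tied,

$$(f-f')\cdot(g-g')=\sum_k(\phi(z_k)-\phi(z_k'))(z_k-z_k'),$$

and every summand is nonnegative. For $k\in I_{\mu j}$, on the event $\{Y_k\ge1,\ z_k'\le s\}$ the summand is at least $s\phi(z_k)/2\ge s\bar\phi^>Y_k/(4\pi)$. By independence, its expectation is at least $s\bar\phi^>/8$. Cauchy–Schwarz then gives

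$$\sum_{k\in I_{\mu j}}\bar\phi^>H\lesssim2^{j}\,2^{-j/8}\big(|I_{\mu j}|\;\mathbb E_\varepsilon\|f-x^\mu\|^2\big)^{1/2}.$$

Lemma 7 gives $\langle|I_{\mu j}|\rangle\lesssim K4^{-j}$. The average over $\mu$ is therefore $\lesssim2^{-j/8}N\sqrt{\mathcal E}$. Sum over $j$. ∎

## C Proof of the gradient inequality

Set

$$\alpha=\frac{p-1}{4p-2},\qquad\beta=\frac{p+1}{4p-2}.$$

Then $3\alpha+\beta=1$, $\alpha/\beta=\gamma$ and $\alpha+\beta p/(p+1)=1/2$.

### C.1 Three types of pairs

By Lemma 7 there is a constant $L\ge1$ such that every set $T_k=\{\mu:w>L\}$ has at most $\delta_0P/2$ elements. Outside $T_k$ we have $s\asymp H\asymp\omega$ and $|a|\le L\omega$.

Define a baseline $\phi_k^0=\phi(b_k)$ if $b_k>2L\omega$, and $\phi_k^0=0$ otherwise. Put

$$d=|\bar\phi-\phi_k^0|,\qquad\Gamma=d+\psi|h|.$$

**Linear pairs** are those with $b_k>2L\omega$ and $a\le b_k$. If $b_k>2L\omega$, then $\bar z\ge b_k/2$ outside $T_k$, and so $b_k^{p-1}\omega^2\lesssim\sqrt{\nu_k}$. The mean value theorem and Lemma 9 give, for linear pairs,

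$$d\lesssim b_k^{p-1}(|a|+s)\lesssim\sqrt{\nu_k}\,H/\omega^2.\tag{C.1}$$

Every other pair has $\bar z_+\lesssim H$ and $d\le\bar\phi$. When $b_k>2L\omega$, the latter follows from $\bar\phi\ge\phi(\bar z)\ge\phi(b_k)$.

**Rare pairs** are the other pairs with $\pi\le\frac12w^{-1/2}$. By (C.1) and Lemmas 7, 8 and 10,

$$\sum_k\langle\mathbf 1_{\text{linear or rare}}\,dH\rangle\lesssim N\sqrt{\mathcal E}.\tag{C.2}$$

**Active pairs** are all the rest. They satisfy $\psi\ge\phi'(s)\pi\ge s^{p-1}w^{-1/2}$. Put $\zeta=\bar z_++s\sqrt w$. Using (B.2), $\psi\ge\bar z_+^{p-1}$ and $\omega\le s\sqrt w$, we obtain

$$d\lesssim\psi\zeta,\qquad\omega\le\zeta\lesssim H,\qquad\zeta^{2p-1}\lesssim\psi H^p,\qquad\Gamma\lesssim\psi H.$$

Therefore $d(|h|+\omega)\lesssim\zeta\Gamma$. Since $2\beta\le1$, we also have

$$\zeta\Gamma\lesssim(\psi H^p)^{1/(2p-1)}(\psi H)^{1-2\beta}\Gamma^{2\beta}=(\psi^2s^4)^\alpha(\Gamma^2)^\beta(w^2)^{2\alpha}.$$

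For a set $\Omega$ of patterns, write $\mathcal M_k=\langle\mathbf 1_\Omega\Gamma^2\rangle$. Hölder's inequality and Lemma 7 give

$$\langle\mathbf 1_\Omega\mathbf 1_{\text{active}}\,\zeta\Gamma\rangle\lesssim\min\big\{\omega\sqrt{\mathcal M_k},\ \nu_k^\alpha\mathcal M_k^\beta\big\}.\tag{C.3}$$

### C.2 Active pairs carry the signal

Let $|\Omega|\ge P/2$, and let $\bar x_\Omega$ be the mean pattern in $\Omega$. By (D1) and (D2), for small $\epsilon_0$,

$$\mathbb E[\mathbf 1_\Omega\,f\cdot(x^\mu-\bar x_\Omega)]\ge N/4-C-N\sqrt{2\mathcal E}\ge N/8.$$

Constant vectors contribute nothing to the left side. It therefore equals

$$\sum_k\big\langle\mathbf 1_\Omega(\bar\phi-\phi_k^0)\,u_k\cdot(x^\mu-\bar x_\Omega)\big\rangle.$$

By (D1), $|u_k\cdot(x^\mu-\bar x_\Omega)|\lesssim|h|+\omega$. Using (C.2) and decreasing $\epsilon_0$, we conclude that

$$N\lesssim\sum_k\langle\mathbf 1_\Omega\mathbf 1_{\text{active}}\,\zeta\Gamma\rangle.\tag{C.4}$$

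*Proof of Theorem 1(a).* Lemma 7 gives $w\lesssim\sqrt N$. So active pairs satisfy $\zeta\Gamma\lesssim\psi s^2w^2\lesssim\sqrt N\,\psi s^2w$. By (C.4) and Lemmas 7 and 8, $N\lesssim N^{3/2}\sqrt{\mathcal E}$. ∎

### C.3 Centering cannot remove the gradient

Since $\langle\tilde x^\mu\rangle=0$, row $k$ of $G$ is

$$G_k=\big\langle(\bar\phi-\phi_k^0)\tilde x^\mu+\psi h\,m^\mu\big\rangle+\big\langle h\,\mathbb E_\varepsilon[\phi'(z)(g-m^\mu)]\big\rangle.$$

Let $G_k^*$ be the part of the first average that comes from $T_k$. Put $\rho_k^2=\nu_k/\omega^2+\nu_k^{p/(p+1)}$.

Outside $T_k$, (B.2) and (C.1) give

$$\Gamma\lesssim\psi s^2/\omega+(\psi s^2)^{p/(p+1)}+\sqrt{\nu_k}/\omega.$$

Hence $\langle\mathbf 1_{T_k^c}\Gamma^2\rangle\lesssim\rho_k^2$. By (D1), the part of the first average from $T_k^c$ has norm $\lesssim\rho_k$. By (B.3) and Lemma 7, the second average has norm $\lesssim\langle w(\psi s^2)^{p/(p+1)}\rangle\lesssim\rho_k$. Thus $\|G_k-G_k^*\|\lesssim\rho_k$.

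Let $\Delta_k$ be the norm of row $k$ of $\Pi G$. Choose a nonzero unit $l$ that minimizes $\Delta_l+\rho_l$, and take $\Omega=T_l^c$. For every nonzero unit $k$,

$$\|G_k^*-G_l^*\|\lesssim\Delta_k+\Delta_l+\rho_k+\rho_l\lesssim\Delta_k+\rho_k.$$

This difference involves at most $\delta_0P$ patterns, and its coefficients on $\Omega$ come from unit $k$ alone. So (D3) bounds $\langle\mathbf 1_{\Omega\cap T_k}\Gamma^2\rangle$ by a constant times $(\Delta_k+\rho_k)^2$. Adding the patterns outside $T_k$ gives

$$\mathcal M_k\lesssim\Delta_k^2+\nu_k/\omega^2+\nu_k^{p/(p+1)}.$$

If the middle term is the largest, use the first bound in (C.3). Otherwise use the second. In every case, (C.3) is $\lesssim\nu_k^\alpha\Delta_k^{2\beta}+\sqrt{\nu_k}$. By (C.4), Hölder's inequality and Lemma 8,

$$N\lesssim K^{2\alpha}(N\mathcal E)^\alpha\|\Pi G\|_F^{2\beta}+N\sqrt{\mathcal E}.$$

For small $\epsilon_0$ the last term can be absorbed. Rearranging gives $\|\Pi G\|_F^2\gtrsim N\mathcal E^{-\alpha/\beta}$, which proves Proposition 4. ∎

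## D Networks from designs

We prove Theorem 2. Add independent Gaussian patterns until there are $K$ of them. Removing them afterwards increases $\mathcal E$ and $\Lambda$ by at most the factor $K/P\lesssim1$. We may therefore assume $P=K$.

### D.1 Construction and error

Let $A=\Pi B=B-q\mathbf 1\mathbf 1^\top$. Distinct columns of $B$ have inner product $r(r-1)/(K-1)$, so

$$A^\top A=A^\top B=r'\Pi,\qquad r'=\frac{r(K-r)}{K-1}\asymp r.$$

Let $\chi>0$ be the mean of $x_i^\mu g_i$ over both patterns and noise. Define

$$U_0=\frac{AX}{\chi N},\qquad t^{p+1}=\frac{\chi N}{r'}\asymp\frac1q,\qquad U=tU_0,\qquad b=0,\qquad c=\bar x.$$

This network is centered. With $z^0=U_0g$, we have the exact identity

$$f-x^\mu=\frac1{r'}X^\top A^\top\big(\phi(z^0)-B_{\cdot\mu}\big).\tag{D.1}$$

Moreover,

$$z_k^0-B_{k\mu}=-q+A_{k\mu}\Big(\frac{x^\mu\cdot g}{\chi N}-1\Big)+\sum_{\mu'\ne\mu}A_{k\mu'}\frac{x^{\mu'}\cdot g}{\chi N}.$$

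Over patterns and noise, the second term is subgaussian with norm $\lesssim N^{-1/2}\lesssim\sqrt q$. The third is conditionally Gaussian with variance $\lesssim q$. Thus $z_k^0-B_{k\mu}$ has subgaussian norm $\lesssim\sqrt q$, and so does its noise average.

Since $q\le1/\log N$, for large $C$ the event

$$\mathcal G=\Big\{\|X\|,\|M\|\le C\sqrt N,\ \ \max_{k,\mu}|\mathbb E_\varepsilon z_k^0|\le C\Big\}$$

has probability at least $1-N^{-10}$.

The mean of $\|\phi(z^0)-B_{\cdot\mu}\|^2$ over patterns and noise is $\lesssim rq+Kq^p\lesssim rq$. On $\mathcal G$, the matrix in (D.1) has squared norm $\lesssim N/r$. Markov's inequality gives $\mathcal E\lesssim q$ with probability at least $0.995$.

### D.2 Sharpness

On $\mathcal G$ we have $\|U_0\|\lesssim\sqrt q$, and each fixed noise moment of $z_k^0$ is bounded. For a weight direction $V=\Pi V$,

$$\dot f_V=t^p\big[V^\top\phi(z^0)+U_0^\top(\phi'(z^0)\odot Vg)\big].$$

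Since $t^{2p}q\asymp q^{-\gamma}$, it suffices to show that each term in the brackets has mean square $\lesssim q\|V\|_F^2$.

For the second term, Cauchy–Schwarz over the noise gives the bound

$$Cq\sum_k\big(\langle(v_k\cdot m^\mu)^2\rangle+\|v_k\|^2\big)\lesssim q\|V\|_F^2,$$

where $v_k$ are the rows of $V$.

For the first term, let $v\perp\mathbf 1$ be a column of $V$. The Gaussian Poincaré inequality gives

$$\operatorname{Var}_\varepsilon(v\cdot\phi(z^0))\lesssim\mathbb E_\varepsilon\|U_0^\top(v\odot\phi'(z^0))\|^2\lesssim q\|v\|^2.$$

The squared mean contributes $\|\Phi^\top v\|^2/K$, where $\Phi_{k\mu}=\mathbb E_\varepsilon\phi(z_k^0)$. It remains to prove $\|\Pi\Phi\|\lesssim\sqrt r$.

Regard $\Phi$ as a function of $X$. For $X,X'\in\mathcal G$, coupled through the same noise, the moment bounds give

$$\|\Phi-\Phi'\|_F^2\lesssim\sum_\mu\mathbb E_\varepsilon\|U_0g-U_0'g'\|^2\lesssim N\|U_0-U_0'\|_F^2+q\|X-X'\|_F^2\lesssim q\|X-X'\|_F^2.$$

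By Kirszbraun's theorem, $\Phi|_{\mathcal G}$ has a $C\sqrt q$-Lipschitz extension $\hat\Phi$. Apply Gaussian concentration to $v^\top\hat\Phi v'$ over $1/4$-nets of the unit sphere. With probability tending to one,

$$\|\hat\Phi-\mathbb E_X\hat\Phi\|\lesssim\sqrt{qK}=\sqrt r.$$

Both $\|\Phi\|_F$ and $\|\hat\Phi\|_F$ have second moment $\lesssim N^2$, and the two matrices agree on $\mathcal G$. Hence $\|\mathbb E_X\hat\Phi-\mathbb E_X\Phi\|_F\lesssim N^{-4}$.

Finally, the patterns are exchangeable and every row of $B$ has $r$ ones. So $\mathbb E_X\Phi_{k\mu}$ depends only on $B_{k\mu}$, and

$$\mathbb E_X\Phi=\lambda_1B+\lambda_0\mathbf 1\mathbf 1^\top,\qquad|\lambda_1|\lesssim1.$$

Centering removes the second term, leaving $\|\Pi\,\mathbb E_X\Phi\|=|\lambda_1|\sqrt{r'}\lesssim\sqrt r$. This proves Theorem 2. ∎

## E Networks without hidden biases

We prove Theorem 3. The main step is to show that $y=u\cdot g$ satisfies $\mathbb Ey_+\gtrsim1$ for every unit vector $u$.

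The cumulant generating function of $g_i-m_i^\mu$ is nonnegative and convex. When $|x_i^\mu|\le1$, it is at least $4c_0\min(t^2,|t|)$ for a constant $c_0>0$. For $\lambda\ge1$ and $t_i=\lambda u_i$, (D2) therefore gives

$$\langle\log\mathbb E_\varepsilon e^{\lambda y}\rangle\ge\sum_i\big(2c_0\min(t_i^2,|t_i|)-|t_i\bar m_i|\big)\ge c_0\lambda-C.$$

The last step uses

$$|t_i\bar m_i|\le c_0\min(t_i^2,|t_i|)+\bar m_i^2/(4c_0),$$

which holds once $\|\bar m\|_\infty\le c_0$. It also uses $\|\bar m\|\lesssim1$ and $\min(t_i^2,|t_i|)\ge\lambda u_i^2$. Fix a constant $\lambda$ for which the right side is at least one.

Let $a=\mathbb E_\varepsilon y$. Hoeffding's lemma gives $\log\mathbb E_\varepsilon e^{ty}\le ta+t^2/2$. If $a\ge1$, then $\log\mathbb E_\varepsilon e^{\lambda y}\lesssim a\le\mathbb E_\varepsilon y_+$. If $a<1$, then

$$\log\mathbb E_\varepsilon e^{\lambda y}\le\lambda\mathbb E_\varepsilon[y_+e^{\lambda y}]\le\lambda(\mathbb E_\varepsilon y_+)^{1/2}(\mathbb E_\varepsilon e^{3\lambda y})^{1/2}\lesssim(\mathbb E_\varepsilon y_+)^{1/2}.$$

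Averaging over $\mu$ gives $1\lesssim\mathbb Ey_++(\mathbb Ey_+)^{1/2}$, and so $\mathbb Ey_+\gtrsim1$.

For a unit with $b_k=0$, Jensen's inequality now gives $\langle\psi\rangle\gtrsim\omega^{p-1}$. By Lemma 7,

$$\omega^{p+1}\lesssim\langle\psi\rangle\omega^2\le\langle\psi s^2w\rangle\lesssim\sqrt{\nu_k}.$$

Lemma 8 yields $\sum_k\|u_k\|^{2p+2}\lesssim N\mathcal E$. Jensen's inequality gives the first claim of Theorem 3, and the triangle inequality gives the second. ∎
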